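# Rank and complexity of multilinear systems with Kronecker sums of $\mathcal M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multilinear systems $\mathcal Au^{m-1}=b$ in which $\mathcal A$ is a Kronecker sum of $p$ nonsingular $\mathcal M$-tensors and $b$ is positive and of rank one. For matrices this structure removes the curse of dimensionality. We show that for every order $m\ge3$ it does not. With factors of dimension at most 8, relative accuracy $1/2$ can require rank $2^{\Omega(p)}$, and approximating one entry of the solution within a factor of two is PSPACE-complete. These examples are ill conditioned. For fixed order and bounded condition number, we give a randomized algorithm that reaches accuracy $\varepsilon$ with rank $\varepsilon^{-O(1)}$, independently of the number and dimensions of the factors. For $m\ge3$, a power of $1/\varepsilon$ is necessary in the worst case, even for two factors of unrestricted dimension and condition number close to one. For matrices of bounded condition number, rank $O(\log(1/\varepsilon))$ suffices.

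**Keywords** Multilinear systems · $\mathcal M$-tensor · Kronecker sum · low-rank approximation · PSPACE

**Mathematics Subject Classification** 15A69 · 65H10 · 68Q17

## 1 Introduction

Let $\mathcal T^{m,n}$ be the set of real tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathcal T^{m,n}$, put

$$\mathcal A(x^{(2)},\dots,x^{(m)}):=\Big(\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x^{(2)}_{i_2}\cdots x^{(m)}_{i_m}\Big)_{1\le i\le n},\qquad \mathcal Ax^{m-1}:=\mathcal A(x,\dots,x).\tag{1.1}$$

A *$\mathcal Z$-tensor* has no positive off-diagonal entry. A *nonsingular $\mathcal M$-tensor* has the form $s\mathcal I-\mathcal B$, where $\mathcal I$ is the unit tensor, $\mathcal B\ge0$, and $s$ exceeds the spectral radius of $\mathcal B$. The Kronecker product of two tensors of order $m$ has entries $(\mathcal A\otimes\mathcal B)_{(i_1,j_1)\dots(i_m,j_m)}=a_{i_1\dots i_m}b_{j_1\dots j_m}$.

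Let $\mathcal A_k\in\mathcal T^{m,n_k}$, $1\le k\le p$, be nonsingular $\mathcal M$-tensors, called the *factors*, and let $b_k\in\mathbb R^{n_k}$ be positive. Set

$$\mathcal A:=\sum_{k=1}^p\mathcal I\otimes\cdots\otimes\mathcal A_k\otimes\cdots\otimes\mathcal I,\qquad b:=b_1\otimes\cdots\otimes b_p.\tag{1.2}$$

Our subject is the positive solution $u\in\mathbb R^{n_1\times\cdots\times n_p}$ of

$$\mathcal Au^{m-1}=b.\tag{1.3}$$

He, Ling, Qi and Zhou [13], following Ding and Wei [8], motivate $\mathcal M$-tensor equations by such a Kronecker sum: the discretization $\mathcal L_h^{(p)}$ of the Klein–Gordon operator $u\mapsto-u^{m-2}\Delta u$ on $[0,1]^p$. They view it as a higher-order version of the linear systems of Kressner and Tobler [17]. The point of those linear systems is that their exponentially many unknowns never have to be stored, because the solution has accurate low-rank approximations [6, 10, 17]. The solvers for $\mathcal M$-tensor equations in [8, 12, 13, 19], however, work with the full vector. This raises a question that we have not found in the literature: *does the Kronecker structure still remove the curse of dimensionality when $m\ge3$?*

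The closest results that we know concern other equations. Kressner and Uschmajew [18] prove algebraic singular value decay for a wider class of linear systems. Point values of semilinear PDEs can be computed in high dimension under smallness or contraction hypotheses [2, 14]. Marwah et al. [20] bound the Barron norm of approximate solutions of nonlinear variational PDEs by a power of the dimension, with an exponent that depends on the accuracy. None of these results covers (1.3) with general factors.

We prove that the answer is negative for every $m\ge3$. With factors of dimension at most 8, the solution can need exponential rank in the canonical format and in every tree format (Theorem 3.1). Approximating one entry within a factor of two is PSPACE-complete, even for symmetric factors (Theorem 3.2). For matrix factors of bounded dimension, both the rank and the running time are polynomial in the input length, however ill conditioned the system is.

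The answer becomes positive when the condition number is bounded, but at a price. For fixed $m\ge3$ and any fixed bound $\kappa_0>1$ on the condition number, the worst-case rank for accuracy $\varepsilon$, over all $p$ and all $n_k$, is $\varepsilon^{-\Theta(1)}$ (Theorems 4.1 and 5.1). For $m=2$ it is $O(\log(1/\varepsilon))$. All our lower bounds use specially constructed factors, and they make no assertion about the particular tensor $\mathcal L_h^{(p)}$.

Section 2 collects basic properties and recalls the matrix case. Section 3 treats general systems. Sections 4 and 5 give the algorithm and the lower bound for well-conditioned systems, and Section 6 concludes.

**Notation.** We write $\odot$ for the entrywise product, $x^{[\alpha]}$ for an entrywise power, and $\mathbf 1$ for an all-ones vector or array. Inequalities, quotients and scalar functions of vectors are entrywise. The Frobenius norm is $\|\cdot\|$. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry for vectors and solution arrays, and the largest absolute row sum for coefficient matrices and tensors. We let $\operatorname{rk}_\varepsilon(u)$ be the least number of rank-one arrays whose sum $\tilde u$ satisfies $\|u-\tilde u\|\le\varepsilon\|u\|$. For matricizations and the tensor train and hierarchical formats, see [11]. The order $m$ is fixed, and all constants may depend on it.

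## 2 Basic properties of (1.3)

In this section we record a comparison principle, define the condition number, and state what holds for $m=2$.

**Theorem 2.1 ([7, 8])** *A $\mathcal Z$-tensor $\mathcal A$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal Ax^{m-1}>0$ for some $x>0$. In that case $\mathcal Ax^{m-1}=b$ has exactly one positive solution for each $b>0$.*

We also use the classical fact that a nonsingular M-matrix has a nonnegative inverse.

**Lemma 2.1** *Let $\mathcal A$ be a $\mathcal Z$-tensor and $x,y>0$. If $\mathcal Ay^{m-1}>0$ and $\mathcal Ax^{m-1}\le\mathcal Ay^{m-1}$, then $x\le y$.*

*Proof* Let $\lambda=\max_jx_j/y_j$ be attained at $i$. The sign pattern gives $(\mathcal Ax^{m-1})_i\ge\lambda^{m-1}(\mathcal Ay^{m-1})_i$, so $\lambda\le1$. □

Let $u^{\mathbf i,k}\in\mathbb R^{n_k}$ be the fibre of $u$ through $\mathbf i=(i_1,\dots,i_p)$ in direction $k$. The tensor (1.2) acts by

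$$(\mathcal Au^{m-1})_{\mathbf i}=\sum_{k=1}^p\big(\mathcal A_k(u^{\mathbf i,k})^{m-1}\big)_{i_k}.\tag{2.1}$$

If $x_k>0$ and $\mathcal A_kx_k^{m-1}>0$ for all $k$, then $x=x_1\otimes\cdots\otimes x_p$ satisfies $\mathcal Ax^{m-1}>0$. Hence (1.3) has a unique positive solution.

Given positive vectors $d_k$, we may *rescale* the system. This replaces $\mathcal A_kx^{m-1}$ by $d_k^{[m-1]}\odot\mathcal A_k(x/d_k)^{m-1}$ and $b_k$ by $d_k^{[m-1]}\odot b_k$. The result is again of the form (1.3), with solution $(d_1\otimes\cdots\otimes d_p)\odot u$. The choice $d_k=b_k^{[-1/(m-1)]}$ gives $b=\mathbf 1$. We define the *condition number* of (1.3) as the value, after this rescaling, of

$$\kappa:=\|\mathcal A\|_\infty\|u\|_\infty^{m-1}.$$

It is invariant under rescaling. For $m=2$ and $b=\mathbf 1$ it equals $\|A\|_\infty\|A^{-1}\|_\infty$. Since the factors have positive diagonals, $\|\mathcal A\|_\infty=\sum_k\|\mathcal A_k\|_\infty$.

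The next statement is essentially known [10, 17]. We include it in the form needed for comparison.

**Proposition 2.1** *Let $m=2$ and $0<\varepsilon\le1/2$.*

(i) *Fix $n\ge2$. If all $n_k\le n$ and the data are rational with total length $S$, then a sum of rank-one arrays with entrywise relative error at most $\varepsilon$ can be computed in time polynomial in $S$ and $\log(1/\varepsilon)$.*

(ii) *For arbitrary $n_k$, $\operatorname{rk}_\varepsilon(u)\le\lceil\kappa\log(1/\varepsilon)\rceil$.*

*Proof* (i) We have $u=\int_0^\infty\bigotimes_ke^{-tA_k}b_k\,dt$. The eigenvalues of $A_k$ have modulus at least $2^{-O(S)}$ and satisfy $|\arg\lambda|\le\pi/2-\pi/n$ [16]. For $|\arg t|\le\pi/(2n)$, the Schur form therefore gives

$$\|e^{-tA_k}\|\le C(1+|t|\|A_k\|)^n\exp(-2^{-O(S)}|t|).$$

After the substitution $t=e^\tau$, the integrand is holomorphic in a fixed strip, with $L^1$-norm at most $2^{\operatorname{poly}(S)}$ on horizontal lines. The truncated trapezoidal rule [27] reaches absolute error $\varepsilon2^{-\operatorname{poly}(S)}$ with polynomially many nodes. This suffices because $u\ge b/\|A\|_\infty$. The small exponentials are computed by scaling and squaring.

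(ii) Normalize to $b=\mathbf 1$ and $\|A\|_\infty=1$, and let $B=I-A\ge0$. Then $Bu=u-\mathbf 1\le(1-1/\kappa)u$, so

$$0\le u-\sum_{j<r}B^j\mathbf 1=B^ru<e^{-r/\kappa}u.$$

The partial sum is a combination of derivatives of order less than $r$ of the rank-one curve $t\mapsto e^{tB}\mathbf 1$. By finite differences, it is a limit of arrays of rank at most $r$. Entrywise relative errors are unchanged when the rescaling is undone. □

## 3 The curse of dimensionality

In this section $m\ge3$. We first show that (1.3) can execute simple programs, and then derive the rank and complexity bounds. The intuition is the known link between nonnegative tensors and stochastic control [9]: on a logarithmic scale, a sum resembles a choice and a geometric mean is a coin toss. Weakly coupled control problems are known to be hard in other settings [22]. Here the difficulty is that each factor acts only on its own index.

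Fix an integer $M\ge2$. For $g\ge0$, let $\Psi(g)$ be the positive root of $x^{1-m}+g/x=1$. Then

$$\max\{1,g\}\le\Psi(g)\le1+g.\tag{3.1}$$

A *program* is a list of $T$ instructions on Boolean variables, the last of which is stop. Each variable is set by exactly one sum or coin instruction, which precedes its other uses. For an assignment $\xi$ of the variables set before instruction $t$, define $U_t(\xi)$ backwards from $U_{T+1}=0$:

| instruction $t$ | $U_t(\xi)$ |
|---|---|
| sum$(v)$ | $U_{t+1}(\xi,v=0)+U_{t+1}(\xi,v=1)$ |
| coin$(v)$ | $\sqrt{U_{t+1}(\xi,v=0)\,U_{t+1}(\xi,v=1)}$ |
| mul$(\ell,w)$, with $\ell$ a literal and $w\in\{M,1/M\}$ | $wU_{t+1}(\xi)$ if $\ell$ is true, otherwise $U_{t+1}(\xi)$ |
| stop | $\Psi(U_{t+1}(\xi))$ |

Each rule is a nondecreasing function $f$ of the later values, with $f(\lambda y)\le\lambda f(y)$ for $\lambda\ge1$. Also, $U_t\ge M^{-T}$ for $t\le T$.

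Put $\Gamma=(2M)^T$ and $Q=\Gamma^{4(m-1)}$. We build one factor for each variable and one for each stop, so $p\le T$. The indices of a factor are called *states*. Each state $i$ has a *time* $\theta_i\in\{1,\dots,T+1\}$, and its row is

$$(\mathcal A_kx^{m-1})_i=Q^{T+1-\theta_i}\big(x_i^{m-1}-x_i^{m-1-r_i}g_i(x)^{r_i}\big),\tag{3.2}$$

where $r_i=1$ unless stated otherwise. Every factor has a *terminal* state, with time $T+1$ and $g_i=0$. The other states are as follows.

- The factor of $v$ has one state for each instruction mul$(\ell,w)$ with $\ell\in\{v,\neg v\}$. Its time is the position of that instruction. Here $g_i=wx_j$, where $j$ is the next mul state with the same literal, or the terminal state if there is none.
- The factor of $v$ also has a *start* state, whose time is the position at which $v$ is set. Let $j$ and $l$ be the first mul states with literals $v$ and $\neg v$, each replaced by the terminal state if absent. For sum$(v)$, take $g_i=x_j+x_l$. For coin$(v)$, take $g_i=\sqrt{x_jx_l}$ and $r_i=2$. This is where $m\ge3$ is needed.
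- The factor of a stop at position $t$ has a *pending* state of time $t$. Take $g_i=x_{\rm terminal}$ if $t<T$, and $g_i=0$ if $t=T$.

All entries of $b_k$ are 1, except at pending states. The pending state of time $t$ has entry $Q^{t'-t}$, where $t'$ is the position of the next stop, or $T+1$ if there is none.

The factors are $\mathcal Z$-tensors. The vector $x_i=\eta^{\theta_i}$ with small $\eta>0$ shows that they are nonsingular $\mathcal M$-tensors. Their entries have $O(T^2\log M)$ bits.

For $t\le T$, define a multi-index $\mathbf i(t,\xi)$ as follows. A stop is pending if its position is at least $t$, and terminal otherwise. A variable not yet set is in its start state. A variable already set is in its first mul state of time at least $t$ whose literal is true, or in its terminal state if there is none.

**Lemma 3.1** *The solution of this system satisfies $\|u\|_\infty\le\Gamma$ and*

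$$\tfrac12U_t(\xi)\le u_{\mathbf i(t,\xi)}\le2U_t(\xi).$$

*Proof* Fix any multi-index $\mathbf i$. Let $\lambda_k$ be the diagonal entry of $\mathcal A_k$ at $i_k$, and put $\Lambda=\sum_k\lambda_k$, $\pi_k=\lambda_k/\Lambda$ and $\beta=b_{\mathbf i}/\Lambda$. By (2.1) and (3.2),

$$1=\beta u_{\mathbf i}^{1-m}+\sum_k\pi_k(g_k/u_{\mathbf i})^{r_k},\tag{3.3}$$

where $g_k$ and $r_k$ belong to state $i_k$, and $g_k$ is evaluated on the fibre $u^{\mathbf i,k}$.

If the earliest pending stop has time $t_0$, then $b_{\mathbf i}\le Q^{T+1-t_0}\le\Lambda$. If no stop is pending, then $b_{\mathbf i}=1\le\Lambda$. Thus $\beta\le1$, and (3.3) implies $u_{\mathbf i}\le1+\max_kg_k$. Each $g_k$ is at most $M$ times the largest entry reached by advancing coordinate $k$ once. Fewer than $T$ successive advances are possible, so induction gives $u_{\mathbf i}\le\Gamma$.

Now let $\mathbf i=\mathbf i(t,\xi)$. If instruction $t$ is a mul with a false literal, then $\mathbf i=\mathbf i(t+1,\xi)$ and $U_t=U_{t+1}$. Otherwise exactly one coordinate $k$ has time $t$, and all others have later times. Then $\pi_l\le1/Q$ for $l\ne k$. Moreover, $\beta=\pi_k$ for a stop, and $\beta\le1/Q$ for every other instruction. So (3.3) reads

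$$1=\pi_k\phi(u_{\mathbf i})+\varrho,\qquad\phi(x)=\chi x^{1-m}+(g_k/x)^{r_k},$$

where $\chi=1$ for a stop, $\chi=0$ otherwise, and $\varrho\ge0$ collects the remaining terms. The root $\hat u$ of $\phi=1$ is exactly the rule of instruction $t$ applied to the entries $u_{\mathbf i(t+1,\cdot)}$, which are read as 0 when $t=T$. Since $x\phi(x)$ is nonincreasing,

$$\pi_k\hat u\le u_{\mathbf i}\qquad\text{and}\qquad(1-\varrho)u_{\mathbf i}\le\hat u.\tag{3.4}$$

Note that $Q\ge2T^2\Gamma^{2m}$. Hence $\pi_k\ge1-1/(2T)$. As $(1-1/(2T))^T\ge1/2$, backward induction with the first inequality in (3.4) proves the lower bound.

In particular $u_{\mathbf i}\ge1/\Gamma$. Since $g_l\le M\Gamma\le\Gamma^2$, we get $\varrho\le p\Gamma^{2m}/Q\le1/(2T)$. A second backward induction proves the upper bound. □

Call a CNF formula *normal* if its clauses are nonempty, their number $K$ is a power of two, and every variable occurs between one and three times. Let $E$ be the total number of occurrences.

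A formula with nonempty clauses can be made normal with a linear increase in size [26]. Replace the occurrences of $v$ by new variables $v^1,\dots,v^j$, add the implications $v\to v^1\to\cdots\to v^j\to v$, and pad with unit clauses on fresh variables. The satisfying assignments of the new formula are the unique extensions of those of the old one.

**Lemma 3.2** *For a normal formula whose variables are already set, there is a list of $O(E)$ instructions whose value $U(\xi)$ satisfies*

$$M^{-\nu(\xi)/K}\le U(\xi)\le E\,M^{-\nu(\xi)/K},\tag{3.5}$$

*where $\nu(\xi)$ is the number of violated clauses. Each variable appears in at most six mul instructions, so the factors have dimension at most 8.*

*Proof* For a list $P$, let $[\ell:P]$ denote the list mul$(\neg\ell,1/M)$, $P$, mul$(\neg\ell,M)$. We call $\ell$ a *guard* of the stops in $P$.

Place the clauses at the leaves of a complete binary tree. The list of a leaf consists of $[\ell:\text{stop}]$ for each literal $\ell$ of its clause. An internal node receives a new variable $\gamma$ and the list $[\neg\gamma:P_0],[\gamma:P_1]$, where $P_0,P_1$ are the lists of its children. Set all the new variables by coin instructions, append the list of the root, and delete the instructions after the last stop.

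Fix the coins. They select one clause by a walk from the root. Give each stop the weight $M^{-j}$, where $j$ is its number of false guards. By (3.1), the value of the root list lies between the largest weight and the sum of the $E$ weights. The largest weight is 1 if the selected clause is satisfied, and $1/M$ otherwise. The coin instructions take the geometric mean over all outcomes, and the selected clause is uniformly distributed. This gives (3.5). □

From now on we take $M=(12E\,2^E)^{2K}$. To handle all orderings of the modes at once, we use an expander, as is customary in lower bounds for branching programs.

**Theorem 3.1** *Let $m\ge3$. There is $c>0$ such that, for infinitely many $p$, some system (1.3) with all $n_k\le8$, entries of $O(p^4)$ bits and $\log\kappa=O(p^4)$ has the following property. Every $\tilde u$ with $\|u-\tilde u\|\le\frac12\|u\|$ has rank at least $2^{cp}$ in the canonical format, in the tensor train format for every ordering, and in the hierarchical format for every binary dimension tree.*

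*Proof* There are $c_0>0$ and arbitrarily large 3-regular graphs on $q$ vertices in which every set of between $q/3$ and $2q/3$ vertices has at least $c_0q$ outgoing edges [15]. Take variables $x_v$ for the vertices and $y_{vw}$ for the edges. Express the conditions $y_{vw}=x_v+x_w\pmod2$ by a normal formula. It has $2^q$ satisfying assignments, and $E=\Theta(q)$.

Set all its variables by sum instructions and append the list of Lemma 3.2, starting at position $t$. Then $p,T=\Theta(q)$ and $\log M=O(p^2)$. Together with Lemma 3.1, this gives the stated bounds on the entries and on $\kappa$.

The indices $\mathbf i(t,\xi)$ form a product set, in which the mode of each formula variable takes two distinct states. Let $Y$ agree with $u$ at the satisfying assignments and vanish elsewhere. By Lemmas 3.1 and 3.2, its $2^q$ nonzero entries lie in $[1/2,2E]$, and the other entries of $u$ in the product set have sum at most $1/6$.

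Rescale with $d_k=1$ on the states of the product set and $d_k=1/(6\Gamma8^p)$ on all other states. The entries outside the product set then also have sum at most $1/6$. Hence $\|u-Y\|\le\|Y\|/6$ for $q\ge4$, and so

$$\|Y-\tilde u\|\le\tfrac34\|Y\|.\tag{3.6}$$

Split the modes into two groups, each containing at least $q/3$ vertex variables, and consider the corresponding matricization. Suppose that $x_v$ and $x_w$ are adjacent and separated, with $y_{vw}$ on the side of $x_w$. On the support of $Y$, the value of $x_v$ is then determined by the row index and also by the column index. This happens for $\lambda\ge c_0q/3$ distinct vertices.

After permuting rows and columns, the matricization of $Y$ is therefore block diagonal, with $2^\lambda$ blocks of $2^{q-\lambda}$ nonzero entries each. Its squared singular values are at most

$$4E^22^{q-\lambda}\le16E^22^{-\lambda}\|Y\|^2.$$

By (3.6) and the Eckart–Young theorem, the matricization of $\tilde u$ has rank at least $7\cdot2^\lambda/(256E^2)$. For large $q$ this exceeds $2^{cp}$. Every ordering and every binary tree contains such a split, and the canonical rank is at least the rank of each matricization. □

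We turn to a single entry. For fixed $m$ and $n$, let $\mathrm{ENTRY}(m,n)$ be the following promise problem. The input is a system (1.3) with rational data and all $n_k\le n$, a multi-index $\mathbf i$, and a rational $\mu>0$. The task is to distinguish $u_{\mathbf i}\ge2\mu$ from $u_{\mathbf i}\le\mu$.

For the upper bound we apply Newton's method to the function $W$ of [13], in logarithmic variables. With $z=(m-1)\log x$, put

$$F(z):=\frac{b-\mathcal Ax^{m-1}}{x^{[m-1]}}=-W(x^{[m]}),\qquad z^*:=(m-1)\log u.$$

The monotonicity in the next auxiliary lemma is the classical one for convex maps [21, Section 13.3].

**Lemma 3.3** *Suppose that $F(z)\ge0$, and let $R=\|z^*-z\|_\infty$. The Newton iterate $z^+$ satisfies $F(z^+)\ge0$ and $0\le z^*-z^+\le(R-1+e^{-R})\mathbf 1$.*

*Proof* Write $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$. Then

$$F_i(z+h)=\sum_aw_{ia}\exp(\pi_a^\top h-h_i)-s,$$

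where $w_{ia}\ge0$ and each $\pi_a$ is a probability vector, except that $\pi_a=0$ for the term from $b_i$. The matrix $J=-F'(z)$ acts by $(Jh)_i=\sum_aw_{ia}(h_i-\pi_a^\top h)$. It is a Z-matrix with $J\mathbf 1>0$, so $J^{-1}\ge0$; compare [13, Lemma 2.1].

Let $\Delta=J^{-1}F(z)\ge0$ and $h=z^*-z$. Convexity gives $F(z+\Delta)\ge0$ and $\Delta\le h$. Put $\psi(t)=e^t-1$. By Jensen's inequality,

$$(J\psi(h))_i\le\sum_aw_{ia}\big(e^{h_i}-e^{\pi_a^\top h}\big)=e^{h_i}F_i(z)\le e^RF_i(z).$$

Thus $\Delta\ge e^{-R}\psi(h)$. The claim follows because $t-e^{-R}\psi(t)$ is nondecreasing on $[0,R]$. □

**Theorem 3.2** *For fixed $m\ge3$ and $n\ge8$, $\mathrm{ENTRY}(m,n)$ is PSPACE-complete. It remains so when all factors are symmetric and strictly diagonally dominant.*

*Proof* (i) *Hardness.* We use the following form of IP = PSPACE [25]; see also [5]. A CNF formula is given whose variables are set in a prescribed order, some by a player who sees the earlier values and the others by fair coins. It is PSPACE-hard to distinguish the case in which some strategy always satisfies the formula from the case in which every strategy succeeds with probability at most $1/2$. This form results from applying the Cook–Levin reduction to a public-coin verifier with perfect completeness. We may assume that the formula is normal, by letting the player set the added variables last.

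Set the player's variables by sum and the others by coin, in the given order, and append the list of Lemma 3.2. Let $\nu^*$ be the least expected number of violated clauses over all strategies. Since $\max\{a,a'\}\le a+a'\le2\max\{a,a'\}$, backward induction from (3.5) gives

$$M^{-\nu^*/K}\le U_1\le2^EE\,M^{-\nu^*/K}.$$

Either $\nu^*=0$ or $\nu^*\ge1/2$. By Lemma 3.1, the entry at $\mathbf i(1,\emptyset)$ is at least $1/2$ in the first case and at most $1/6$ in the second. The construction takes polynomial time.

(ii) *Symmetric factors.* Number the states of each factor by increasing time. Every off-diagonal monomial $-ax^\alpha$ in row $i$ involves only indices $j\ge i$. Rescaling by $(d_k)_i=\eta^{-i}$ with $0<\eta<1$ changes its coefficient to $a'\le\eta a$.

Replace each such monomial by the full gradient of $-a'x_ix^\alpha/(\alpha_i+1)$. This keeps the monomial in row $i$ and adds nonpositive terms in rows $j>i$. The resulting map is a gradient, so it comes from a symmetric $\mathcal Z$-tensor. That tensor is strictly diagonally dominant when $\eta$ is small.

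If the rescaling is undone, the term added in row $j$ has coefficient $-a\alpha_j\eta^{m(j-i)}/(\alpha_i+1)$. The new system is thus a rescaling of $(\mathcal A-\mathcal E)(u')^{m-1}=b$, with $\mathcal E\ge0$. We have $b\ge\mathbf 1$ and $\|u\|_\infty\le\Gamma$. Hence an $\eta$ of polynomial length gives both diagonal dominance and $\mathcal Eu^{m-1}\le b/3$. Lemma 2.1 yields $u\le u'\le\frac32u$. The relevant entry of $u'$ is therefore at least $1/2$ or at most $1/4$, and the rescaling multiplies it by a known number.

(iii) *Polynomial space.* Let $S$ be the input length, and let $x_k>0$ solve $\mathcal A_kx_k^{m-1}=\mathbf 1$. Since $m$ and $n$ are fixed, quantifier elimination shows that each entry of $x_k$ is a root of a nonzero integer polynomial of bounded degree with $O(S)$-bit coefficients. It therefore lies in $[2^{-O(S)},2^{O(S)}]$. Comparing $u$ with multiples of $\bigotimes_kx_k$ by Lemma 2.1 gives $\|z^*\|_\infty\le\operatorname{poly}(S)$.

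Start from $x=2^{-D}\mathbf 1$, with $D$ a polynomial in $S$ large enough that $F\ge0$. After each Newton step, subtract $\frac1{10}\mathbf 1$ from $z$. This leaves the terms from $\mathcal B$ unchanged, and so it gives

$$F\ge\tfrac1{10}\,b/u^{[m-1]}\ge2^{-\operatorname{poly}(S)}\mathbf 1.$$

In the range considered, $F$ has Lipschitz constant $2^{\operatorname{poly}(S)}$. We can therefore round $x$ to a fixed polynomial number of bits while keeping $F\ge0$ and changing $z$ by at most $1/10$.

By Lemma 3.3, the new error is at most $R-4/5+e^{-R}$. It falls by at least $1/6$ while $R\ge1/2$, and it stays below $1/2$ afterwards. After polynomially many steps, $e^{-1/2}u\le x\le u$, which decides the problem.

The iterates have exponential length and are not stored. Rational linear systems can be solved in space polylogarithmic in their length [3, 4]. Hence any bit of an iterate can be computed in space $\operatorname{poly}(S)$, given access to the bits of the previous iterate. Recomputing those bits on demand through polynomially many levels takes polynomial space. □

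## 4 A low-rank algorithm for well-conditioned systems

In this section we show that the curse disappears when $\kappa\le\kappa_0$ for a fixed $\kappa_0$. Constants depend only on $m$ and $\kappa_0$. The method combines a random tree expansion, as in [14], with Barvinok's continuation of Taylor series by a change of variable [1] and Maurey's sampling argument [23].

Normalize to $b=\mathbf 1$ and $\|\mathcal A\|_\infty=1$. The numbers $s_k=\|\mathcal A_k\|_\infty$ then sum to one. Put

$$\mathcal B^{(k)}=\mathcal I\otimes\cdots\otimes(\mathcal I-\mathcal A_k/s_k)\otimes\cdots\otimes\mathcal I,\qquad\mathcal B=\sum_ks_k\mathcal B^{(k)}=\mathcal I-\mathcal A.$$

Each $\mathcal B^{(k)}$ is nonnegative, has $\|\mathcal B^{(k)}\|_\infty\le2$, and maps rank-one arguments to an array of rank at most one. For $t\in[0,1]$ we have $(\mathcal I-t\mathcal B)u^{m-1}\ge\mathbf 1$. By Theorem 2.1 and Lemma 2.1, the equation

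$$H(t,x):=x^{[m-1]}-t\mathcal Bx^{m-1}-\mathbf 1=0$$

has a unique positive solution $u(t)$, and $\mathbf 1\le u(t)\le u\le\kappa_0\mathbf 1$.

**Lemma 4.1** *There is $\rho=\rho(m,\kappa_0)>0$ such that $u(t)$ extends holomorphically to the complex $\rho$-neighbourhood of $[0,1]$, with $\|u(t)\|_\infty\le\kappa_0+1$ there.*

*Proof* Fix $t_0\in[0,1]$. The Jacobian $J=H_x(t_0,u(t_0))$ is a Z-matrix, and Euler's identity gives $Ju(t_0)=(m-1)\mathbf 1$. Hence $J^{-1}\ge0$ and $\|J^{-1}\|_\infty\le\kappa_0$.

For $|t|\le2$ and $\|x\|_\infty\le\kappa_0+1$, the first and second derivatives of $H$ are bounded by a constant in the maximum norm. So there are constants $\rho>0$ and $\rho'\le1/2$ such that, for $|t-t_0|<\rho$, the map $x\mapsto x-J^{-1}H(t,x)$ is a contraction of the complex ball $\|x-u(t_0)\|_\infty\le\rho'$.

Its fixed point is holomorphic in $t$. For $t\in[0,1]$ it is real and positive, so it equals $u(t)$. By the identity theorem, these local extensions agree on overlaps. □

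Write $u(t)=\sum_ju_jt^j$ near 0, and let $w=t\mathcal Bu(t)^{m-1}$. Differentiating $u(t)^{[m-1]}=\mathbf 1+w$ gives $(m-1)(\mathbf 1+w)\odot u'=w'\odot u$. Comparing coefficients, we obtain $u_0=\mathbf 1$ and

$$u_j=\sum_{j_1+\cdots+j_m=j-1}\frac{j-mj_1}{(m-1)j}\;u_{j_1}\odot\mathcal B(u_{j_2},\dots,u_{j_m}).\tag{4.1}$$

The scalar coefficients in (4.1) have modulus at most one.

The Taylor series need not converge at $t=1$, so we damp it. Set

$$\varphi(\zeta)=-\tfrac\rho2\log(1-\zeta),\qquad\theta=1-e^{-2/\rho},\qquad c_{j,r}=\sum_{l\le r}\theta^l\,[\zeta^l]\varphi(\zeta)^j,$$

where $[\zeta^l]$ extracts a Taylor coefficient. Since $\varphi$ has nonnegative coefficients and $\varphi(\theta)=1$, we have $0\le c_{j,r}\le1$.

**Lemma 4.2** *For $0<\varepsilon\le1/2$, there is $r=O(\log(1/\varepsilon))$, depending only on $m$, $\kappa_0$ and $\varepsilon$, such that $\|u-\sum_{j\le r}c_{j,r}u_j\|_\infty\le\varepsilon/2$.*

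*Proof* Let $\theta'=1-e^{-1-2/\rho}>\theta$. For $|\zeta|\le\theta'$ we have $-\rho/2\le\operatorname{Re}\varphi\le1+\rho/2$ and $|\operatorname{Im}\varphi|\le\pi\rho/4$. So $\varphi(\zeta)$ lies in the neighbourhood of Lemma 4.1. The sum in the statement is the Taylor polynomial of degree $r$ of $u(\varphi(\zeta))$, evaluated at $\theta$. Cauchy's estimate bounds its error by $(\kappa_0+1)\sum_{l>r}(\theta/\theta')^l$. □

Let $\tau_0=1$ and $\tau_j=\sum_{j_1+\cdots+j_m=j-1}\tau_{j_1}\cdots\tau_{j_m}$. These are the Fuss–Catalan numbers, and $\tau_j\le\binom{mj}j\le2^{mj}$.

---

**Algorithm 1** (Rank-one sampling for (1.3)).

1. Normalize the system. Choose $r$ by Lemma 4.2, and put $N=\lceil4^{(m+1)r+1}/\varepsilon^2\rceil$.
2. Define random arrays $X_j$, stored in factored form, as follows. Let $X_0=\mathbf 1$. For $j\ge1$, draw $k$ with probability $s_k$. Independently, draw $(j_1,\dots,j_m)$ of sum $j-1$ with probability $\tau_{j_1}\cdots\tau_{j_m}/\tau_j$. Using independent recursive samples, set
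$$X_j=\frac{j-mj_1}{(m-1)j}\;X_{j_1}\odot\mathcal B^{(k)}(X_{j_2},\dots,X_{j_m}).$$
3. For each $j\le r$, let $\bar X_j$ be the mean of $N$ fresh independent samples of $X_j$.
4. Form $\tilde u=\sum_{j\le r}c_{j,r}\tau_j\bar X_j$ and undo the normalization.

---

We count arithmetic operations, root extractions and random draws at unit cost.

**Theorem 4.1** *Let $m\ge2$ and $\kappa_0\ge1$. There is $C=C(m,\kappa_0)$ with the following property. For every system (1.3) with $\kappa\le\kappa_0$ and every $0<\varepsilon\le1/2$, Algorithm 1 uses at most $\varepsilon^{-C}\sum_kn_k^m$ operations and returns a sum $\tilde u$ of at most $\varepsilon^{-C}$ rank-one arrays such that*

$$\mathbb E\,|\tilde u_{\mathbf i}-u_{\mathbf i}|^2\le\varepsilon^2u_{\mathbf i}^2\quad\text{for all }\mathbf i.\tag{4.2}$$

*In particular, $\operatorname{rk}_\varepsilon(u)\le\varepsilon^{-C}$.*

*Proof* By induction and (4.1), $X_j$ has rank at most one, $\mathbb EX_j=u_j/\tau_j$, and $\|X_j\|_\infty\le2^j$. In the normalized system, each entry of $\tilde u$ therefore has variance at most

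$$N^{-1}\sum_{j\le r}4^{(m+1)j}\le\varepsilon^2/2.$$

Its bias is at most $\varepsilon/2$ by Lemma 4.2. Since $u\ge\mathbf 1$, (4.2) follows, and undoing the normalization does not affect it.

There are $(r+1)N=\varepsilon^{-O(1)}$ samples, each costing $\operatorname{poly}(r)\sum_kn_k^m$ operations. Finally, summing (4.2) over $\mathbf i$ shows that some outcome has $\|\tilde u-u\|\le\varepsilon\|u\|$. □

*Remark 4.1* The exponent produced by this proof is exponential in a power of $\kappa_0$. The theorem establishes independence of $p$ and of the $n_k$, and we make no claim of practical efficiency.

## 5 A lower bound for well-conditioned systems

In this section $m\ge3$, and we show that the power of $1/\varepsilon$ in Theorem 4.1 cannot be avoided. Two factors of the Klein–Gordon form $\mathcal A_kx^{m-1}=x^{[m-2]}\odot(\frac12I-P_k)x$ suffice. With $b=\mathbf 1$, system (1.3) becomes the matrix equation

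$$U-U^{[2-m]}=P_1U+UP_2^\top.\tag{5.1}$$

We first produce a large minor of $U$ with complex coefficients, and then return to nonnegative ones.

The function $x-x^{2-m}$ has a simple zero at 1. The contraction principle in the maximum norm therefore gives constants $\delta_0>0$ and $0<\rho_0\le1/2$, depending only on $m$, with the following property. For complex $P_k$ of any size with $\|P_k\|_\infty<\delta_0$, equation (5.1) has a unique solution whose entries are within $\rho_0$ of 1. This remains true if a matrix with entries of modulus less than $\delta_0$ is added on the right. The solution is holomorphic in all these data, and $U$ always refers to it. Fix $0<\delta<\min\{\delta_0,1\}/13$. Constants below depend only on $m$ and $\delta$.

**Lemma 5.1** *For every $K=2^r\ge2$, there are complex matrices $P_1,P_2$ with $\|P_k\|_\infty\le\delta$, with $P_1$ strictly lower triangular and $P_2$ of size $2K-1$, such that some $K\times K$ submatrix $V$ of $U$ has $|\det V|\ge K^{-CK}$.*

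*Proof* (i) *The second factor.* Index it by the binary words of length at most $r$. For a small $\eta\in(0,1/4]$, define a matrix $N$ by

$$(Nf)(\emptyset)=0,\qquad(Nf)(\sigma0)=\eta f(\sigma),\qquad(Nf)(\sigma1)=2\eta f(\sigma).$$

Put $G=(I-N)^{-1}$, $\beta=(I-N)\mathbf 1$, $x_0=\beta^{[-1/(m-1)]}$ and $X=\operatorname{diag}(x_0)$. Let

$$P_2=(m-2)(\operatorname{diag}(\beta)-I)+(m-1)XNX^{-1}.$$

Choose $\eta$, independently of $r$, so that $\|P_2\|_\infty\le\delta$.

Let $\mathcal R(f)$ be the solution near $\mathbf 1$ of $x-x^{[2-m]}-P_2x=f$. Substitution shows that $\mathcal R(0)=x_0$, and that the Jacobian of the left side at $x_0$ is $(m-1)X(I-N)X^{-1}$. Implicit differentiation gives

$$X^{-1}\mathcal R'(0)Xf=\frac{Gf}{m-1},\qquad X^{-1}\mathcal R''(0)(Xf,X\mathbf 1)=\frac{m-2}{(m-1)^2}\,Zf,\tag{5.2}$$

where $Zf=G(a\odot Gf)$ and $a=\beta\odot G\mathbf 1$.

The vector $h=G\mathbf 1$ satisfies $h=\mathbf 1+Nh$ and $1\le h(\sigma)\le1/(1-2\eta)$. In particular $h(\sigma)-1\le2\eta h(\sigma)$. Hence $\|a\|_\infty\le2$ and

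$$a(\sigma0)-a(\sigma1)=\eta\big(3\eta h(\sigma)-h(\sigma)+1\big)\ge\eta^2.\tag{5.3}$$

(ii) *The attainable rows.* Let $\mathcal S$ be the set of all rows of $U$, as $P_1$ ranges over the strictly lower triangular complex matrices of all sizes with $\|P_1\|_\infty\le\delta$. Let $\mathcal F$ be its closed absolutely convex hull over $\mathbb C$.

Suppose that $f=\sum_jc_jf_j$, with $f_j\in\mathcal S$ and $\sum_j|c_j|\le1$. Take the direct sum of matrices $P_1$ that produce the rows $f_j$, and append a last index with weights $\delta c_j$ on those rows. The new row of $U$ is $\mathcal R(\delta f)$. By continuity, $\mathcal R(\delta\mathcal F)\subseteq\mathcal F$.

For $f,g\in\mathcal F$, apply Cauchy's formula to $\mathcal R(\delta\omega f)$ and to $\mathcal R(\delta(\omega f+\omega'g)/2)$ on $|\omega|=|\omega'|=1$. It shows that $\mathcal F$ contains $x_0$, $\delta\mathcal R'(0)f$ and $\frac{\delta^2}4\mathcal R''(0)(f,g)$. Let $|f|_*=\inf\{\lambda>0:Xf\in\lambda\mathcal F\}$, which is subadditive and absolutely homogeneous. Since $m\ge3$, (5.2) yields

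$$|\mathbf 1|_*\le1,\qquad|Gf|_*\le C|f|_*,\qquad|Zf|_*\le C|f|_*.\tag{5.4}$$

(iii) *Unit vectors.* We construct vectors $f_\sigma$ with $|f_\sigma|_*\le C_1^{|\sigma|}$ that agree with the unit vector $e_\sigma$ on all words of length at most $|\sigma|$. Start with $f_\emptyset=\mathbf 1$.

Given $f_\sigma$, put $g=(G-I)f_\sigma=NGf_\sigma$. The matrix $G$ has unit diagonal, and the value of $Gf$ at a word depends only on the values of $f$ at its prefixes. On words of length at most $|\sigma|+1$, we therefore have

$$g=\eta e_{\sigma0}+2\eta e_{\sigma1},\qquad Zg=a\odot g.$$

So we may take

$$f_{\sigma0}=\frac{Zg-a(\sigma1)g}{\eta\,(a(\sigma0)-a(\sigma1))},\qquad f_{\sigma1}=\frac{a(\sigma0)g-Zg}{2\eta\,(a(\sigma0)-a(\sigma1))}.$$

The bound on $|\cdot|_*$ follows from (5.3) and (5.4).

For the $K$ words of length $r$ we get $f_\sigma=e_\sigma$. As $x_0\ge\mathbf 1$, it follows that $C_1^{-r}e_\sigma\in\mathcal F$. Consider the determinant of $K$ vectors restricted to these words. By multilinearity, its modulus has the same supremum on $\mathcal S^K$ as on $\mathcal F^K$. Hence some $K$ members of $\mathcal S$ have a determinant of modulus at least $\frac12C_1^{-rK}$. A direct sum realizes all of them with a single $P_1$. □

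**Theorem 5.1** *Let $m\ge3$ and $\kappa_0>1$. There is $c=c(m,\kappa_0)>0$ such that, for every sufficiently small $\varepsilon$, some system (1.3) of the form (5.1), with $P_1,P_2\ge0$ and $\kappa\le\kappa_0$, has $\operatorname{rk}_\varepsilon(U)\ge\varepsilon^{-c}$.*

*Proof* Decrease $\delta$ so that $(1+12\delta)/(1-12\delta)\le\kappa_0$, and take $P_1,P_2$ from Lemma 5.1. With entrywise moduli, put

$$P_k(\zeta)=2(1+\zeta^2)|P_k|+\operatorname{Re}P_k+\zeta\operatorname{Im}P_k.$$

Then $P_k(\sqrt{-1})=P_k$, and $\|P_k(\zeta)\|_\infty\le13\delta<\delta_0$ for $|\zeta|\le2$.

For $\zeta\in[-1,1]$, we have $P_k(\zeta)\ge0$ and $\|P_k(\zeta)\|_\infty\le6\delta$. The factors are then nonsingular $\mathcal M$-tensors. By uniqueness $U(\zeta)$ is real, so it is the positive solution. Comparison with a constant array gives $\|U(\zeta)\|_\infty^{m-1}\le1/(1-12\delta)$, and hence $\kappa\le\kappa_0$.

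The minor $D(\zeta)=\det V(\zeta)$ is holomorphic and bounded by $(2K)^K$ on $|\zeta|\le2$. Apply the two-constants theorem [24] to this disc slit along $[-1,1]$. For an absolute constant $\omega\in(0,1)$, it gives

$$K^{-CK}\le|D(\sqrt{-1})|\le\Big(\max_{[-1,1]}|D|\Big)^{\omega}(2K)^{(1-\omega)K}.$$

So $|D(\zeta)|\ge K^{-C_2K}$ for some $\zeta\in[-1,1]$, which we now fix. All singular values of $V$ are at most $2K$. Therefore $|D|\le(2K)^{K/2}\sigma_{K/2+1}(V)^{K/2}$, and $\sigma_{K/2+1}(V)\ge K^{-C_3}$.

It remains to make this submatrix significant in norm. Let $n_1$ be the size of $P_1$. For each of the $K$ rows of $V$, append $n_1$ new indices to $P_1(\zeta)$, each with a copy of the corresponding row and with a zero column. This preserves the bound on $\kappa$ and appends $n_1$ copies of that row to $U$. The enlarged solution has $(K+1)n_1$ rows, $2K-1$ columns and entries at most $3/2$. Thus

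$$\|U\|\le3K\sqrt{n_1},\qquad\sigma_{K/2+1}(U)\ge\sqrt{n_1}\,K^{-C_3}.$$

Consequently $\operatorname{rk}_\varepsilon(U)>K/2$ whenever $\varepsilon<K^{-C_3-1}/3$. Take for $K$ the largest power of two that satisfies this inequality. □

## 6 Conclusion

The tractability of Kronecker sums of M-matrices does not extend to $\mathcal M$-tensors of order $m\ge3$. Factors of dimension 8 already give exponential rank and a PSPACE-complete approximation problem. A bound on the condition number restores independence of the dimension, but the worst-case rank is then a power of $1/\varepsilon$ instead of a logarithm.

Three questions remain open. We have not determined the least factor dimension for which Theorem 3.2 holds, or the complexity when that dimension is part of the input. The exponents in Theorems 4.1 and 5.1 also do not match, and their true dependence on $\kappa_0$ is unknown to us.
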